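\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{Worst-case accuracy of Kronecker-weighted lower bounds on the $p$-radius of switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ogura, Preciado, and Jungers bounded the $p$-radius of a finite family of real
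$n\times n$ matrices from below by means of Kronecker products with $m\times m$
weights. We prove converse inequalities that do not depend on the number of
matrices. For $p=1$ and fixed $n\geq2$, the worst-case relative error of the
best weights has exact order $m^{-2/(n-1)}$. For odd $p\geq3$, we determine the
worst-case ratio between the bound and the true value, for all $m\geq n$, up to
a factor polylogarithmic in $n$. In particular, for such $p$, weights of size
$\exp(n^{1/2+o(1)})$ are sufficient for any fixed relative accuracy and are
necessary in the worst case. For $p=1$ we prove only the necessity. We also
extend these results to Markovian switching.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\M=\{A_1,\dotsc,A_N\}$ be an indexed family of real $n\times n$ matrices.
For a word $w=(i_1,\dotsc,i_k)$ put $A_w=A_{i_k}\dotsm A_{i_1}$, and let $E_k$
be the average over all $N^k$ words of length $k$. The \emph{$p$-radius} of $\M$
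is
\begin{equation*}
\rho_p(\M)=\lim_{k\to\infty}\bigl(E_k\norm{A_w}^p\bigr)^{1/(pk)},\qquad p\geq1,
\end{equation*}
where $\norm{\cdot}$ is the Euclidean norm or the operator norm it induces. This
quantity first arose in the study of refinement equations~\cite{Jia,Wang}. It
also governs the $p$th mean stability of randomly switched linear
systems~\cite{OPJ} and the determinacy of economic models with regime
switching~\cite{BM}.

For even $p$, the $p$-radius can be read off from the spectrum of a single
matrix~\cite{Protasov,Zhou}. For other $p$, fast methods exist under cone or
multicone hypotheses~\cite{JP,Morris19}. General families can be treated through
invariant norms~\cite{Protasov}, through the convergent bounds
of~\cite{JP,Morris16}, which enumerate long products, or through sampling and
discretization of the projective space~\cite{Vanneste}; see
\cite[Section~3]{Morris19} for a survey. Ogura, Preciado, and Jungers~\cite{OPJ}
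retained the simplicity of a single eigenvalue problem. Their main theorem says
that
\begin{equation}\label{eq:OPJ}
\lambda_\W(\M):=\rho\biggl(\frac1N\sum_{i=1}^N W_i\otimes A_i\biggr)\leq\rho_1(\M)
\end{equation}
whenever the weights $\W=\{W_1,\dotsc,W_N\}\subset\R^{m\times m}$ have joint
spectral radius $\rho_\infty(\W)=\lim_k\max_{\abs w=k}\norm{W_w}^{1/k}$ at most
one. This contains earlier bounds of Zhou~\cite{Zhou} and of Barth\'elemy and
Marx~\cite{BM}. However, \cite{OPJ} gives no estimate of the gap
in~\eqref{eq:OPJ}, and we know of no later work that does.

In this paper we estimate the gap from both sides, uniformly in $N$. For $p=1$
we find the exact order in $m$ of the worst-case error. We also show that the
weights recommended in~\cite{OPJ} for computation recover a fraction of order
exactly $n^{-1/2}$ of the $1$-radius in the worst case, for every $m\geq2n$. For
odd $p\geq3$ we construct weights of size $\exp(O(\sqrt n\log^3n))$ that reach
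any fixed relative accuracy, and we show that $\sqrt n$ cannot be replaced by a
smaller power of $n$. By comparison, a net of fixed small mesh in the projective
space has $\exp(\Omega(n))$ points. Our results concern the size of good weights,
not the cost of finding them.

Section~\ref{sec:converse} states the main theorem and constructs the weights.
Section~\ref{sec:worst} gives the families that limit the method, and
Section~\ref{sec:markov} treats Markovian switching. Throughout, $n\geq2$, and
$c$ and $C$ are positive absolute constants whose values may change. We write
$\rho(\cdot)$ for the spectral radius, $\norm{\cdot}_F$ for the Frobenius norm,
$\preceq$ for the semidefinite order, and $\M^{\otimes p}$ for the family of
Kronecker powers $\{A_i^{\otimes p}\}_{i=1}^N$. The supremum of $\lambda_\W(\M)$
over all real $m\times m$ weights with $\rho_\infty(\W)\leq1$ is denoted by
$\ell_m(\M)$. We shall use the following known facts.

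\begin{proposition}\label{prop:known}
Let $p$ be a positive integer.
\begin{enumerate}
\item By submultiplicativity, $E_k\norm{A_w}^p\geq\rho_p(\M)^{pk}$ for every $k$.
\item $\ell_m(\M^{\otimes p})\leq\ell_{m+1}(\M^{\otimes p})\leq\rho_1(\M^{\otimes p})=\rho_p(\M)^p$
(see~\cite{OPJ}).
\item If $\rho_\infty(\W)<1$, then all $W_i$ are contractions of a common norm
on $\R^m$ (see~\cite{Jungers}).
\end{enumerate}
\end{proposition}

\section{Converse bounds}\label{sec:converse}

We measure the quality of weights of size $m$ by the worst-case ratio
\begin{equation*}
\kappa_p(n,m)=\inf_\M\frac{\ell_m(\M^{\otimes p})}{\rho_p(\M)^p},
\end{equation*}
where $\M$ ranges over all finite families of real $n\times n$ matrices with
$\rho_p(\M)>0$. Thus $\kappa_p(n,m)$ is the best constant in
$\kappa_p\,\rho_p^p\leq\ell_m(\M^{\otimes p})\leq\rho_p^p$. For even $p$ it
equals one, since scalar weights $W_i=1$ are then exact~\cite{Protasov,Zhou}.
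Our main result deals with odd $p$.

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $m\geq1$.
\begin{enumerate}
\item For $p=1$,
\begin{equation*}
\frac cn\,m^{-2/(n-1)}\leq1-\kappa_1(n,m)\leq C\,m^{-2/(n-1)}.
\end{equation*}
\item For every odd $p\geq1$ there is a constant $C_p$ such that
\begin{equation*}
\kappa_p(n,n)\geq\frac1{\sqrt n},\qquad
\kappa_p(n,m)\leq C_p\,\frac{1+\log m}{\sqrt n}.
\end{equation*}
\item Let $p\geq3$ be odd. If $0<\epsilon<1$ and
$\log m\geq C\epsilon^{-2}\sqrt n\log^3(n/\epsilon)$, then
$\kappa_p(n,m)\geq1-\epsilon$. Moreover, for all $m\geq n$,
\begin{equation*}
\kappa_p(n,m)\geq c\min\Bigl\{1,\frac{\log m}{\sqrt n\log^3n}\Bigr\}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:size}
Fix $\epsilon\in(0,1)$ and an odd $p$, and let $m_*$ be the least $m$ with
$\kappa_p(n,m)\geq1-\epsilon$. For $p\geq3$, the theorem places $\log m_*$
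between $\Omega(\sqrt n)$ and $O(\sqrt n\log^3n)$. For $p=1$ it places
$\log m_*$ only between $\Omega(\sqrt n)$ and $O(n)$.
\end{remark}

In this section we prove the lower bounds on $\kappa_p$. The upper bounds are
proved in Section~\ref{sec:worst}. We start with $p=1$. The next proof combines
Protasov's invariant norm and his idea of approximating it by
polytopes~\cite{Protasov} with the Hahn--Banach theorem. The factor $\sqrt n$
arises as in the Kadec--Snobar theorem~\cite{KS}.

\begin{proposition}\label{prop:one}
For every $\M$ we have $\ell_m(\M)\geq(1-Cm^{-2/(n-1)})\rho_1(\M)$. Also, there
are $n\times n$ weights with $\norm{W_i}\leq1$ and
$\lambda_\W(\M)\geq\rho_1(\M)/\sqrt n$.
\end{proposition}

\begin{proof}
Assume $\rho_1>0$. For $\sigma>\rho_1$, the norm
$F_\sigma(x)=\sum_{k\geq0}\sigma^{-k}E_k\norm{A_wx}$ satisfies
$N^{-1}\sum_iF_\sigma(A_ix)=\sigma(F_\sigma(x)-\norm x)$. The sum of its values
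on the standard basis is at least $\sum_k(\rho_1/\sigma)^k$, so its maximum on
the unit sphere tends to infinity as $\sigma\downarrow\rho_1$. Dividing by this
maximum and using the Arzel\`a--Ascoli theorem, we obtain a nonzero seminorm $f$
such that
\begin{equation}\label{eq:inv}
\frac1N\sum_{i=1}^Nf(A_ix)=\rho_1f(x).
\end{equation}

Suppose that a matrix $U$, a norm $\norm{\cdot}_*$, and a number $\gamma>0$
satisfy $\norm{Ux}_*\geq\gamma f(x)$ for all $x$. Let $\phi$ be a linear
functional with $\abs\phi\leq f$. By~\eqref{eq:inv}, the functional
$(UA_ix)_{i=1}^N\mapsto\gamma\rho_1\phi(x)$ is well defined and is dominated by
the norm $(y_i)_{i=1}^N\mapsto N^{-1}\sum_i\norm{y_i}_*$. The Hahn--Banach
theorem therefore gives vectors $z_i(\phi)$ of dual norm at most one with
\begin{equation}\label{eq:HB}
\frac1N\sum_{i=1}^Nz_i(\phi)^\top UA_ix=\gamma\rho_1\phi(x).
\end{equation}
We apply this twice to obtain an identity
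\begin{equation}\label{eq:eig}
\frac1N\sum_{i=1}^NW_i^\top UA_i=\lambda U,\qquad U\neq0.
\end{equation}
Such an identity makes $\lambda$ an eigenvalue of $N^{-1}\sum_iW_i\otimes A_i$.

For the first claim we use the following theorem~\cite{NNR}. There is an
absolute $C_0\geq1$ such that, for $0<\epsilon<1/2$, every convex body
$K\subset\R^r$ with centroid at the origin contains a polytope
$P\supset(1-\epsilon)K$ with at most $C_0^r\epsilon^{-(r-1)/2}$ vertices. Put
$\epsilon=C_0^4m^{-2/(n-1)}$. We may assume $\epsilon<1/2$, since otherwise the
claim is trivial with $C=2C_0^4$. Apply the theorem to
$K=\{\phi:\abs\phi\leq f\}$ within its linear span. It yields
$\phi_1,\dotsc,\phi_m\in K$ with $\max_l\abs{\phi_l}\geq(1-\epsilon)f$. Let $U$
have rows $\phi_l$, and use~\eqref{eq:HB} with the maximum norm and
$\gamma=1-\epsilon$. The matrices $W_i^\top$ with rows $z_i(\phi_l)^\top$ are
contractions of the maximum norm, so $\rho_\infty(\W)\leq1$. They
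satisfy~\eqref{eq:eig} with $\lambda=(1-\epsilon)\rho_1$.

For the second claim we apply John's theorem~\cite{Ball} to the space
$\R^n/\ker f$, of dimension $r\leq n$. It provides $U\in\R^{r\times n}$, unit
vectors $u_l\in\R^r$, and numbers $\alpha_l>0$ such that
\begin{equation*}
\abs{u_l^\top Ux}\leq f(x)\leq\norm{Ux},\qquad\sum_l\alpha_lu_lu_l^\top=I.
\end{equation*}
Use~\eqref{eq:HB} with the Euclidean norm, $\gamma=1$, and
$\phi_l(x)=u_l^\top Ux$. Put $W_i=n^{-1/2}\sum_l\alpha_lz_i(\phi_l)u_l^\top$.
Then~\eqref{eq:eig} holds with $\lambda=\rho_1/\sqrt n$. Since
$\sum_l\alpha_l=r$, the Cauchy--Schwarz inequality gives
$\norm{W_iy}\leq n^{-1/2}\sum_l\alpha_l\abs{u_l^\top y}\leq\norm y$. If $r<n$,
we pad the weights with zeros.
\end{proof}

Polytopes lead to weights of size exponential in $n$. For odd $p\geq3$, a
different construction does much better.

\begin{theorem}\label{thm:sub}
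Let $p\geq3$ be odd, let $0<\omega<1$, and let $k$ be a positive integer. Put
$d=\lceil3k\omega^{-1}\log(5/\omega)\rceil$. If $m\geq kn(n^2+1)^d$, then for
every $\M$,
\begin{equation*}
\ell_m(\M^{\otimes p})\geq\frac{(\omega/2)^{1/k}}{1+2\omega\sqrt n}\,\rho_p(\M)^p.
\end{equation*}
\end{theorem}

As observed in~\cite{OPJ}, Zhou's bound corresponds to the weights
$A_i/\rho_\infty(\M)$, which divide all products of a given length by the same
number. We shall instead divide each product by an estimate of its own norm. The
reciprocal of this estimate has to be produced by small matrices. We say that a
function $V$ on words of length $k$ has \emph{width at most $r$} if
\begin{equation*}
V(i_1,\dotsc,i_k)=M_k(i_k)\dotsm M_1(i_1),\qquad M_j(i)\in\R^{r_j\times r_{j-1}},
\end{equation*}
where $r_0=r_k=1$ and all $r_j\leq r$.

\begin{proposition}\label{prop:zhou}
Let $p$ be odd. Let $V$ and $s$ be nonnegative functions on words of length $k$,
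with $V$ of width at most $r$, such that
\begin{equation}\label{eq:Vs}
V(w)\norm{A_w}\leq1\leq V(w)s(w)\quad\text{whenever }A_w\neq0.
\end{equation}
Then $\rho_p(\M)^{p+1}\leq\ell_{knr}(\M^{\otimes p})\,(E_ks^p)^{1/(pk)}$.
\end{proposition}

\begin{proof}
On $\R^{r_0}\oplus\dotsb\oplus\R^{r_{k-1}}$, let $H_i$ send summand $j-1$ to
summand $j$ (modulo $k$) by $M_j(i)$. Put $W_i=H_i\otimes A_i$. The restriction
of a product of the $W_i$ to one summand consists of complete blocks $V(w)A_w$,
of norm at most one, and fewer than $2k$ other factors. Hence
$\rho_\infty(\W)\leq1$.

Let $L=N^{-1}\sum_iW_i\otimes A_i^{\otimes p}$. Extend $V$ and $s$ to words of
length $kh$ by multiplying their values on the $h$ consecutive blocks of length
$k$. The diagonal block of $L^{kh}$ belonging to summand $0$ is
$E_{kh}[V(w)A_w^{\otimes(p+1)}]$. Because $p+1$ is even, $\norm A_F^{p+1}$ is a
linear function of $A^{\otimes(p+1)}$. Therefore
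$E_{kh}[V(w)\norm{A_w}^{p+1}]\leq K\norm{L^{kh}}$ with $K$ independent of $h$.
By~\eqref{eq:Vs} and H\"older's inequality,
\begin{equation*}
E_{kh}\norm{A_w}^p
\leq E_{kh}\bigl[(V\norm{A_w}^{p+1})^{\frac p{p+1}}s^{\frac p{p+1}}\bigr]
\leq\bigl(K\norm{L^{kh}}\bigr)^{\frac p{p+1}}(E_ks^p)^{\frac h{p+1}}.
\end{equation*}
Raise this to the power $(p+1)/(pkh)$ and let $h\to\infty$.
\end{proof}

Our estimate $s$ comes from a Riccati recursion with a random normalization. Put
$\delta=\omega\sqrt n$ and $\chi(\tau)=6\tau^2/(1+\tau)^4$. Let
$\theta_1,\dotsc,\theta_k$ be independent positive random variables with law
$\chi(\theta/\delta)\,d\theta/\theta$. The beta integral shows that this is a
probability law and that
\begin{equation}\label{eq:moments}
E_\theta\,\theta_j=2\delta,\qquad E_\theta\,\theta_j^{-1}=2/\delta.
\end{equation}
Let $R(Y)=(Y+\omega^2I)(I+Y)^{-1}$. Given $w=(i_1,\dotsc,i_k)$, set $Z_0=I$ and
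\begin{equation*}
Y_j=A_{i_j}Z_{j-1}A_{i_j}^\top,\qquad
Z_j=R\Bigl(\frac{\theta_jY_j}{\tr Y_j}\Bigr),\qquad
b_j=(1+\theta_j^{-1})\tr Y_j.
\end{equation*}
If $A_{i_j}=0$, we take $Z_j=I$ and $b_j=0$. Finally, define
\begin{equation}\label{eq:s}
s(w)=2E_\theta(b_1\dotsm b_k)^{1/2}.
\end{equation}

For $Y\succeq0$ we have $\omega^2I\preceq R(Y)\preceq I$ and
$Y/(1+\tr Y)\preceq R(Y)\preceq Y+\omega^2I$. Hence
$\omega^2I\preceq Z_j\preceq I$. Moreover, the matrices $X_j=b_1\dotsm b_jZ_j$
and $X_j'=A_{i_j}X_{j-1}A_{i_j}^\top$ satisfy
\begin{equation}\label{eq:sandwich}
X_j'\preceq X_j\preceq(1+\theta_j)\bigl(X_j'+\omega^2\theta_j^{-1}(\tr X_j')I\bigr).
\end{equation}

The next proposition is the main step. It draws on two familiar ideas: Riccati
maps are contractions~\cite{Bougerol}, and transfer operators of holomorphic
contractions are close to operators of finite rank (see~\cite{Morris19} for the
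$p$-radius under a multicone hypothesis). The obstacle here is that
$Y\mapsto Y/\tr Y$ does not preserve the relevant complex domain. Averaging over
$\theta_j$ removes this obstacle.

\begin{proposition}\label{prop:width}
Let $\omega$, $k$, and $d$ be as in Theorem~\ref{thm:sub}. For every $\M$ there
is a nonnegative $V$ of width at most $(n^2+1)^d$ that satisfies~\eqref{eq:Vs}
with $s$ given by~\eqref{eq:s}.
\end{proposition}

\begin{proof}
If $A_i=0$, we set $M_j(i)=0$ for all $j$ and disregard the letter $i$.
Multiplying $A_i$ by $a>0$ leaves every $Z_j$ unchanged, and it multiplies both
$\norm{A_w}$ and $s(w)$ by $a$ for each occurrence of $i$ in $w$. This can be
compensated in the matrices $M_j(i)$. So we may assume $\norm{A_i}_F=1$ for all
$i$.

Let $V_0(w)=E_\theta(b_1\dotsm b_k)^{-1/2}$. By~\eqref{eq:sandwich},
$A_wA_w^\top\preceq X_k\preceq b_1\dotsm b_kI$, and so $V_0(w)\norm{A_w}\leq1$.
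The Cauchy--Schwarz inequality gives $V_0s\geq2$. It thus suffices to find $V$
of the stated width with $V_0/2\leq V\leq V_0$. Since $\tr Y_j\leq1$ and
$\delta\geq\omega$, Jensen's inequality and~\eqref{eq:moments} give
\begin{equation}\label{eq:V0}
V_0(w)\geq(1+2/\delta)^{-k/2}\geq(\omega/3)^{k/2}\geq(\omega/2)^k.
\end{equation}

We now express $V_0$ through operators on the space $H^\infty$ of bounded
holomorphic functions on
\begin{equation*}
\mathbb B=\{S\in\mathbb C^{n\times n}:\norm S<1/(1+\omega)\},
\end{equation*}
equipped with the supremum norm. Let $\Gamma(Y)=(Y-\omega I)(Y+\omega I)^{-1}$.
If $Y+Y^*\succeq0$, then $\norm{(Y-\omega I)x}\leq\norm{(Y+\omega I)x}$ for all
$x$, and so $\norm{\Gamma(Y)}\leq1$. A direct computation gives
\begin{equation}\label{eq:cayley}
\Gamma(R(Y))=\frac{1-\omega}{1+\omega}\,\Gamma(Y).
\end{equation}
The inverse of $\Gamma$ is $Z(S)=\omega(I+S)(I-S)^{-1}$. For $S\in\mathbb B$, the
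Hermitian part of $Z(S)$ is
\begin{equation*}
\omega(I-S)^{-1}(I-SS^*)(I-S^*)^{-1}
\succeq\omega\,\frac{1-\norm S}{1+\norm S}\,I\succeq\frac{\omega^2}3I.
\end{equation*}
Consequently $Y=A_iZ(S)A_i^\top$ and $y=\tr Y$ satisfy $Y+Y^*\succeq0$ and
$\real y\geq\omega^2/3$. For $\Phi\in H^\infty$ define, with the principal square
root,
\begin{equation*}
(T_i\Phi)(S)=\int_0^\infty\Bigl(y+\frac1t\Bigr)^{-1/2}
\chi\Bigl(\frac{ty}\delta\Bigr)\,
\Phi\Bigl(\frac{1-\omega}{1+\omega}\,\Gamma(tY)\Bigr)\frac{dt}t.
\end{equation*}
The argument of $\Phi$ lies in $(1-\omega)\overline{\mathbb B}$. Also,
$\abs{\chi(\tau)}\leq4\chi(\abs\tau)$ for $\real\tau\geq0$, and $\abs y$ is
bounded above and away from zero on $\mathbb B$. So the integral converges
uniformly, $T_i\Phi$ is holomorphic, and
\begin{equation}\label{eq:T}
\sup_{\mathbb B}\abs{T_i\Phi}
\leq\frac{4\sqrt3}\omega\sup_{(1-\omega)\mathbb B}\abs\Phi
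\leq\frac7\omega\sup_{(1-\omega)\mathbb B}\abs\Phi.
\end{equation}
At $S=\Gamma(Z_{j-1})\in\mathbb B$ the number $y$ is positive. The substitution
$\theta=ty$ and~\eqref{eq:cayley} then show that
\begin{equation*}
(T_{i_j}\Phi)(\Gamma(Z_{j-1}))=E_{\theta_j}\bigl[b_j^{-1/2}\Phi(\Gamma(Z_j))\bigr].
\end{equation*}
Therefore $V_0(w)=(T_{i_1}\dotsm T_{i_k}\mathbf 1)(\Gamma(I))$, where
$\mathbf 1$ is the constant function.

Let $\Pi\Phi$ be the sum of the terms of degree less than $d$ in the Taylor
series of $\Phi$ at $0$. By Cauchy's estimate on complex lines through $0$, each
homogeneous term of $\Phi$ is bounded on $\mathbb B$ by
$\sup_{\mathbb B}\abs\Phi$. Hence
$\abs{\Phi-\Pi\Phi}\leq\eta\sup_{\mathbb B}\abs\Phi$ on $(1-\omega)\mathbb B$,
where
\begin{equation*}
\eta=\omega^{-1}(1-\omega)^d\leq\omega^{-1}(\omega/5)^{3k}\leq1.
\end{equation*}
By~\eqref{eq:T}, we have $\norm{T_i}\leq7/\omega$ and
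$\norm{T_i-T_i\Pi}\leq7\eta/\omega$. Put
\begin{equation*}
V_1(w)=(T_{i_1}\Pi\,T_{i_2}\Pi\dotsm T_{i_k}\Pi\,\mathbf 1)(\Gamma(I)).
\end{equation*}
Expanding the product and using~\eqref{eq:V0}, we get
\begin{equation*}
\abs{V_1-V_0}\leq\Bigl(\frac7\omega\Bigr)^k\bigl((1+\eta)^k-1\bigr)
\leq\Bigl(\frac{14}\omega\Bigr)^k\eta
\leq\Bigl(\frac\omega6\Bigr)^k\leq\frac{V_0}3.
\end{equation*}
Each $T_i$ preserves the functions that are real at real matrices. So $\Pi T_i$
acts on the real polynomials of degree less than $d$ in $n^2$ variables, a space
of dimension at most $(n^2+1)^d$. Thus $V_1$ has width at most $(n^2+1)^d$, and
$V=\frac34V_1$ is the required function.
\end{proof}

It remains to choose a basis in which $s$ is small on average. We do so by
maximizing a determinant, as in Lewis~\cite{Lewis}.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Fix $\sigma>\rho_p$. For $Z\succeq0$ let
\begin{equation}\label{eq:nu}
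\nu(Z)=\biggl(\sum_{l\geq0}\sigma^{-pl}E_l\bigl[(\tr A_wZA_w^\top)^{p/2}\bigr]\biggr)^{2/p}.
\end{equation}
This function is finite, continuous, monotone, positively homogeneous, and at
least $\tr Z$. It is subadditive because $p\geq2$. Shifting the summation index
gives
\begin{equation}\label{eq:super}
\frac1N\sum_{i=1}^N\nu(A_iZA_i^\top)^{p/2}\leq\sigma^p\nu(Z)^{p/2}.
\end{equation}
Let $PP^\top$ maximize the determinant on $\{Z\succeq0:\nu(Z)\leq1\}$. Replace
$A_i$ by $P^{-1}A_iP$ and $\nu(Z)$ by $\nu(PZP^\top)$. This preserves $\rho_p$,
$\ell_m(\M^{\otimes p})$, and~\eqref{eq:super}. Now $\nu(I)=1$, and
$\det(I+tZ)\leq\nu(I+tZ)^n\leq(1+t\nu(Z))^n$ for $t\geq0$. Differentiating at
$t=0$ yields
\begin{equation}\label{eq:trace}
\tr Z\leq n\,\nu(Z).
\end{equation}

Construct $s$ in the new basis. By~\eqref{eq:sandwich} and~\eqref{eq:trace},
\begin{equation*}
\nu(X_j)\leq(1+\theta_j)(1+\delta^2/\theta_j)\,\nu(X_j').
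\end{equation*}
Also $b_1\dotsm b_k\leq\omega^{-2}\nu(X_k)$, because $Z_k\succeq\omega^2I$. For
fixed $\theta_1,\dotsc,\theta_k$, we apply~\eqref{eq:super} $k$ times and obtain
\begin{equation*}
\bigl(E_k(b_1\dotsm b_k)^{p/2}\bigr)^{1/p}
\leq\frac{\sigma^k}\omega\prod_{j=1}^k\sqrt{(1+\theta_j)(1+\delta^2/\theta_j)}.
\end{equation*}
The $j$th factor is at most $1+(\theta_j+\delta^2/\theta_j)/2$, whose expectation
is $1+2\delta$ by~\eqref{eq:moments}. Minkowski's integral inequality now gives
\begin{equation}\label{eq:snorm}
(E_ks^p)^{1/p}\leq\frac2\omega\,\sigma^k(1+2\omega\sqrt n)^k.
\end{equation}
Apply Propositions~\ref{prop:zhou} and~\ref{prop:width}, and let
$\sigma\downarrow\rho_p$.
\end{proof}

\begin{proof}[Proof of the lower bounds on $\kappa_p$ in Theorem~\ref{thm:main}]
Proposition~\ref{prop:one} covers $p=1$, so let $p\geq3$. In the basis just
constructed, apply Proposition~\ref{prop:zhou} with $k=r=1$,
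$s(i)=\norm{A_i}_F$, and $V(i)=1/s(i)$, taking $V(i)=0$ if $A_i=0$.
By~\eqref{eq:super} and~\eqref{eq:trace}, $(E_1s^p)^{1/p}\leq\sigma\sqrt n$.
Hence $\kappa_p(n,n)\geq n^{-1/2}$.

Next take $\omega=\epsilon/(4\sqrt n)$ and
$k=\lceil2\epsilon^{-1}\log(2/\omega)\rceil$ in Theorem~\ref{thm:sub}. The ratio
is at least $e^{-\epsilon/2}/(1+\epsilon/2)\geq1-\epsilon$, and the logarithm of
the required size is at most $C\epsilon^{-2}\sqrt n\log^3(n/\epsilon)$.

Finally, take $2\leq\omega^{-1}\leq2\sqrt n$ and $k=\lceil\log(4\sqrt n)\rceil$.
Theorem~\ref{thm:sub} gives $\kappa_p(n,m)\geq1/(4e\omega\sqrt n)$ whenever
$\log m\geq C_1\omega^{-1}\log^3n$, with $C_1$ absolute. If
$\log m\geq2C_1\log^3n$, choose
$\omega^{-1}=\min\{2\sqrt n,\log m/(C_1\log^3n)\}$. Otherwise the last claim of
the theorem follows from $\kappa_p(n,m)\geq\kappa_p(n,n)\geq n^{-1/2}$.
\end{proof}

\section{Worst-case families}\label{sec:worst}

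We complete the proof of Theorem~\ref{thm:main} with two examples made of
rank-one matrices. For a finite set $\Omega\subset\R^n$ of vectors of the same
positive length, let $\M_\Omega=\{uv^\top\}_{(u,v)\in\Omega^2}$. Below, $u$ and
$v$ are independent and uniformly distributed.

\begin{proposition}\label{prop:rankone}
We have $\rho_p(\M_\Omega)^p=E\abs{u^\top v}^p$ and
\begin{equation*}
\ell_m(\M_\Omega^{\otimes p})\leq\gamma_m:=\max_GE\bigl[G(u,v)(u^\top v)^p\bigr],
\end{equation*}
where $G$ ranges over the kernels $\Omega^2\to[-1,1]$ of rank at most $m$.
\end{proposition}

\begin{proof}
The norm of $u_kv_k^\top\dotsm u_1v_1^\top$ is a constant times the product of
the independent variables $\abs{v_{j+1}^\top u_j}$. This proves the first claim.

For the second, by scaling it suffices to treat weights with
$\rho_\infty(\W)<1$. They are contractions of a norm $\norm{\cdot}_*$. The range
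of $L=E[W(u,v)\otimes(uv^\top)^{\otimes p}]$ consists of vectors of the form
$E[\xi(u)\otimes u^{\otimes p}]$ with $\xi\colon\Omega\to\R^m$. On such vectors,
$L$ acts by replacing $\xi$ with
\begin{equation*}
\xi'(u')=E\bigl[(u^\top v)^pW(u',v)\xi(u)\bigr].
\end{equation*}
Suppose $\max_u\norm{\xi(u)}_*\leq1$. For each $u'$ and each $z$ of dual norm
one, the kernel
\begin{equation}\label{eq:kernel}
G(u,v)=z^\top W(u',v)\xi(u)
\end{equation}
has rank at most $m$ and takes values in $[-1,1]$. Thus
$\max_{u'}\norm{\xi'(u')}_*\leq\gamma_m$. Iterating gives $\rho(L)\leq\gamma_m$.
\end{proof}

The first example proves the upper bound on $\kappa_p$ in the second claim of
Theorem~\ref{thm:main}. The argument is a version of Pisier's logarithmic
estimate for the $K$-convexity constant~\cite{Pisier}.

\begin{example}\label{ex:cube}
Let $\Omega=\{-1,1\}^n$ and let $p$ be odd. From $E(u^\top v)^2=n$ and
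$E(u^\top v)^4\leq3n^2$, H\"older's inequality gives
$\rho_p\geq\rho_1\geq\sqrt{n/3}$. For an admissible kernel $G$, write
$u_J=\prod_{l\in J}u_l$ and
\begin{equation*}
g(z)=E\Bigl[G(u,v)\prod_{l=1}^n(1+zu_lv_l)\Bigr]=\sum_jg_jz^j,\qquad
g_j=\sum_{\abs J=j}E[G\,u_Jv_J].
\end{equation*}
For $z\in[-1,1]$ the product is a probability density, so $\abs{g(z)}\leq1$. The
numbers $E[G\,u_Jv_J]$ are the diagonal entries, in an orthonormal basis, of an
operator of rank at most $m$ and Hilbert--Schmidt norm at most one. Its trace
norm is at most $\sqrt m$, so $\abs g\leq\sqrt m$ on the closed unit disc.

On each of the upper and lower half discs, the harmonic measure of the circular
arc is $\frac2\pi\abs{\arg\frac{1+z}{1-z}}\leq2\abs z$. The maximum principle
therefore gives $\abs{g(z)}\leq m^{\abs z}$. With $\Lambda=1+\log m$, Cauchy's
estimate on the circle $\abs z=1/\Lambda$ yields $\abs{g_j}\leq e\Lambda^j$.

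Now $(u^\top v)^p=\sum_ja_j\sum_{\abs J=j}u_Jv_J$, where $j\leq p$ is odd. The
coefficient $a_j$ counts the sequences of $p$ indices in which exactly the
elements of a given $J$ occur an odd number of times. So
$0\leq a_j\leq p!\,n^{(p-j)/2}$. If $\Lambda\leq\sqrt n$, it follows that
\begin{equation*}
\gamma_m\leq e\,p\,p!\,n^{(p-1)/2}\Lambda\leq C_p\frac\Lambda{\sqrt n}\,\rho_p^p.
\end{equation*}
Hence $\kappa_p(n,m)\leq C_p\Lambda/\sqrt n$. For $\Lambda>\sqrt n$ this bound is
trivial.
\end{example}

The second example proves the remaining inequality in the first claim.

\begin{example}
Let $p=1$. We first let $u$ and $v$ be uniform on the unit sphere of $\R^n$, and
put $t=u^\top v$. Then $(3n)^{-1/2}\leq E\abs t\leq n^{-1/2}$ and
$\Pr(\abs t\leq\tau)\leq\tau\sqrt n$.

The spectrum of the operator with kernel $\sgn t$ is
classical~\cite[Section~3.4]{Groemer}. On the spherical harmonics of degree $j$,
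the operator is multiplication by a number $\mu_j$. This number vanishes for even
$j$, and
\begin{equation*}
\abs{\mu_{2l+1}}=E\abs t\,\prod_{i=1}^l\frac{2i-1}{n+2i-1}.
\end{equation*}
These harmonics form a space of dimension $D_j\geq\binom{j+n-2}j$. For
$j=2l+1\geq n$ we get
\begin{equation*}
D_j\mu_j^2\geq\frac{(n-1)(E\abs t)^2}j
\prod_{i=1}^l\Bigl(\frac{2i-1}{2i}\cdot\frac{n+2i-2}{n+2i-1}\Bigr)
\geq\frac{c\sqrt n}{j^2}.
\end{equation*}
Here we used that the products of the first and of the second fractions are at
least $1/(2\sqrt l)$ and $\sqrt{(n-1)/(n+2l-1)}$, respectively.

Let $h$ be the least odd integer with $h\geq nm^{1/(n-1)}$. The harmonics of odd
degree at most $h$ span a space of dimension $\binom{h+n-1}{n-1}\geq m$, and
$\abs{\mu_j}$ decreases along odd $j$. By the Schmidt--Eckart--Young theorem,
every kernel $G$ of rank at most $m$ satisfies
\begin{equation*}
E(G-\sgn t)^2\geq\sum_{j>h}D_j\mu_j^2\geq\beta:=c\,n^{-1/2}m^{-1/(n-1)}.
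\end{equation*}
Suppose also that $\abs G\leq1$. Put
$\Delta=E\abs t-E[Gt]=E[\abs t\,\abs{G-\sgn t}]$. Splitting according to whether
$\abs t\leq\tau$, we find $\beta\leq4\tau\sqrt n+2\Delta/\tau$. The choice
$\tau=\beta/(8\sqrt n)$ gives $\Delta\geq\beta^2/(32\sqrt n)$, and so
\begin{equation}\label{eq:sphere}
E[Gt]\leq(1-\beta^2/32)\,E\abs t.
\end{equation}

Now partition the sphere into finitely many cells of equal measure and diameter
at most $\zeta$, and let $\Omega$ contain one point of each cell. A kernel on
$\Omega^2$ extends to a step function of the same rank, and inner products change
by at most $2\zeta$. Proposition~\ref{prop:rankone} and~\eqref{eq:sphere}, with
$\zeta\to0$, give $1-\kappa_1(n,m)\geq\beta^2/32$. This completes the proof of
Theorem~\ref{thm:main}.
\end{example}

For computation, \cite{OPJ} proposes to maximize $\lambda_\W$ over the class
$\mathfrak O_m$ of weights that are products of a diagonal contraction and an
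orthogonal matrix. Let $\ell_{\mathfrak O_m}$ be the maximum. The next corollary
gives this bound a guarantee. It also shows that, unlike $\ell_m$, it need not
converge to $\rho_1$ when $n\geq4$.

\begin{corollary}
If $m\geq2n$, then $\ell_{\mathfrak O_m}\geq\rho_1/\sqrt n$ for every $\M$. For
the family of Example~\ref{ex:cube}, $\ell_{\mathfrak O_m}\leq\sqrt{3/n}\,\rho_1$
for every $m$.
\end{corollary}

\begin{proof}
Take the contractions $W_i$ of Proposition~\ref{prop:one}, a number $0<a<1$, and
singular value decompositions $aW_i=O_i\Sigma_iO_i'$. The matrices
$W_i(z)=O_i(\Sigma_i+zI)(I+z\Sigma_i)^{-1}O_i'$ are holomorphic near the closed
unit disc and unitary on its boundary. The spectral radius of a holomorphic
matrix function is subharmonic~\cite{Vesentini}. Hence some unitary weights give
a value at least $a\rho_1/\sqrt n$. As in~\cite{OPJ}, replacing each unitary $W$
by the orthogonal matrix
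$\bigl[\begin{smallmatrix}\real W&-\imag W\\\imag W&\real W\end{smallmatrix}\bigr]$
preserves this value. Pad with identity blocks and let $a\uparrow1$.

For the second claim, repeat the proof of Proposition~\ref{prop:rankone} with the
Euclidean norm. The kernel~\eqref{eq:kernel} has the form $\xi(u)^\top\psi(v)$
with $\norm{\xi(u)},\norm{\psi(v)}\leq1$. The Cauchy--Schwarz and Bessel
inequalities give $E[G\,u^\top v]=\sum_lE[u_l\xi(u)]^\top E[v_l\psi(v)]\leq1$.
Thus $\ell_{\mathfrak O_m}\leq1$, whereas $\rho_1\geq\sqrt{n/3}$.
\end{proof}

\section{The Markovian case}\label{sec:markov}

Let the letters $i_1,i_2,\dotsc$ now form a Markov chain with transition matrix
$Q=(q_{ij})$, and let $E^i$ be the expectation given $i_1=i$. The Markovian
$p$-radius of~\cite{OPJ} can be written as
\begin{equation*}
\rho_p(\M,Q)=\lim_{k\to\infty}\Bigl(\max_iE^i\norm{A_{i_k}\dotsm A_{i_1}}^p\Bigr)^{1/(pk)}.
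\end{equation*}
The limit is an infimum, by submultiplicativity. For weights
$\bar\W=\{W_{ij}\}\subset\R^{m\times m}$, let $\mathcal A_{\bar\W}$ be the matrix
whose $(j,i)$ block is $q_{ij}W_{ij}\otimes A_i$. Let $\ell_m(\M,Q)$ be the
supremum of $\rho(\mathcal A_{\bar\W})$ subject to $\rho_\infty(\bar\W)\leq1$. It
is proved in~\cite{OPJ} that $\ell_m(\M,Q)\leq\rho_1(\M,Q)$. We denote by
$\bar\kappa_p(n,m)$ the infimum of $\ell_m(\M^{\otimes p},Q)/\rho_p(\M,Q)^p$ over
all pairs $(\M,Q)$ in dimension $n$ with positive $p$-radius.

\begin{theorem}\label{thm:markov}
Each lower bound on $\kappa_p$ in Theorem~\ref{thm:main} holds for
$\bar\kappa_p$ under the same hypotheses. Moreover,
$\bar\kappa_p(n,m)\leq\kappa_p(n,m)^{1/2}$.
\end{theorem}

In particular, $1-\bar\kappa_1(n,m)$ has exact order $m^{-2/(n-1)}$ for fixed
$n$, and Remark~\ref{rem:size} carries over. The reduction to independent
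switching in~\cite{OPJ} raises the dimension to $nN$. To keep the bounds
independent of $N$, we use a separate norm or basis for each state instead.

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
First let $p=1$. For $\sigma>\rho_1(\M,Q)$, the norms
$F_{\sigma,i}(x)=\sum_{k\geq0}\sigma^{-k}E^i\norm{A_{i_k}\dotsm A_{i_1}x}$ satisfy
\begin{equation*}
\sum_jq_{ij}F_{\sigma,j}(A_ix)=\sigma\bigl(F_{\sigma,i}(x)-\norm x\bigr).
\end{equation*}
Normalize them by a common factor and pass to a limit as in
Proposition~\ref{prop:one}. This gives seminorms $f_i$, not all zero, with
$\sum_jq_{ij}f_j(A_ix)=\rho_1(\M,Q)f_i(x)$. Choose $U_i$ from $f_i$ by either of
the two constructions in that proof. Pad with zero rows to a common size, and
take $U_i=0$ if $f_i=0$. The Hahn--Banach argument, now with
$\sum_jq_{ij}\norm{y_j}_*$, yields matrices satisfying
\begin{equation*}
\sum_jq_{ij}W_{ij}^\top U_jA_i=\lambda U_i\qquad(1\leq i\leq N),
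\end{equation*}
where $\lambda/\rho_1(\M,Q)$ is $1-\epsilon$ or $n^{-1/2}$, respectively. So
$\lambda$ is an eigenvalue of $\mathcal A_{\bar\W}^\top$. All $W_{ij}^\top$ are
contractions of the same maximum or Euclidean norm, and hence
$\rho_\infty(\bar\W)\leq1$.

Next let $p\geq3$ be odd and $\sigma>\rho_p(\M,Q)$. Define $\nu_i$
by~\eqref{eq:nu} with $E^i$ in place of the uniform average. Let $P_iP_i^\top$
maximize the determinant on $\{\nu_i\leq1\}$. Put $B_{ij}=P_j^{-1}A_iP_i$, and
replace $\nu_i(Z)$ by $\nu_i(P_iZP_i^\top)$. Then $\nu_i(I)=1$, each $\nu_i$
satisfies~\eqref{eq:trace}, and
\begin{equation*}
\sum_jq_{ij}\,\nu_j(B_{ij}ZB_{ij}^\top)^{p/2}\leq\sigma^p\nu_i(Z)^{p/2}.
\end{equation*}
Apply Proposition~\ref{prop:width} to the family $\{B_{ij}\}$, whose letters are
pairs, and form $W_{ij}=H_{ij}\otimes B_{ij}$ as in Proposition~\ref{prop:zhou}.
Since~\eqref{eq:Vs} holds for all words in these letters,
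$\rho_\infty(\bar\W)\leq1$.

A trajectory of the chain gives the word $w=((i_1,i_2),\dotsc,(i_k,i_{k+1}))$.
The proof of~\eqref{eq:snorm}, with $\nu_{i_{j+1}}(X_j)$ in place of $\nu(X_j)$,
shows that $(E^is(w)^p)^{1/p}$ obeys the same bound for every $i$. The matrix
$\mathcal A_{\bar\W}$ of the family $\M^{\otimes p}$ is similar to the matrix $L$
with $(j,i)$ block $q_{ij}H_{ij}\otimes B_{ij}^{\otimes(p+1)}$. Summing the $i$th
block column of $L^{kh}$ and restricting to summand $0$ gives
$E^i[V(w)B_w^{\otimes(p+1)}]$, where $w$ now has length $kh$. For such words the
Markov property bounds $E^is(w)^p$ by the $h$th power of its bound for one block.
The H\"older argument of Proposition~\ref{prop:zhou} therefore proves the
inequality of Theorem~\ref{thm:sub} for $(\M,Q)$. With $k=1$ and
$s(i,j)=\norm{B_{ij}}_F$, it also proves $\bar\kappa_p(n,n)\geq n^{-1/2}$. The
choices of $\omega$ and $k$ are then the same as before.

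For the last claim, add to a given $\M$ a state $0$ with $A_0=I$, and let
$q_{0i}=1/N$ and $q_{i0}=1$ for $1\leq i\leq N$. The Markovian $p$-radius of this
system is $\rho_p(\M)^{1/2}$. The matrix $\mathcal A_{\bar\W}$ formed from the
$p$th Kronecker powers is block antidiagonal, so
\begin{equation*}
\rho(\mathcal A_{\bar\W})^2
=\rho\biggl(\frac1N\sum_{i=1}^NW_{i0}W_{0i}\otimes A_i^{\otimes p}\biggr)
\leq\ell_m(\M^{\otimes p})
\end{equation*}
whenever $\rho_\infty(\bar\W)\leq1$. Divide by $\rho_p(\M)^p$ and take the
infimum over $\M$.
\end{proof}

\section{Conclusion}

We have proved converses to the lower bounds of~\cite{OPJ} that are uniform in
the number of matrices, for both independent and Markovian switching. For $p=1$
and fixed $n$, the worst-case error has exact order $m^{-2/(n-1)}$. For odd
$p\geq3$ and fixed accuracy, the worst-case size of the weights is
$\exp(n^{1/2+o(1)})$. We do not know whether this size suffices for $p=1$, where
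the function~\eqref{eq:nu} need not be subadditive.

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball, An elementary introduction to modern convex geometry, in:
Flavors of Geometry, Cambridge University Press, 1997, pp.~1--58.

\bibitem{BM} J.~Barth\'elemy, M.~Marx, Monetary policy switching and
indeterminacy, Quantitative Economics 10 (2019) 353--385.

\bibitem{Bougerol} P.~Bougerol, Kalman filtering with random coefficients and
contractions, SIAM J. Control Optim. 31 (1993) 942--959.

\bibitem{Groemer} H.~Groemer, Geometric Applications of Fourier Series and
Spherical Harmonics, Cambridge University Press, 1996.

\bibitem{Jia} R.-Q.~Jia, Subdivision schemes in $L_p$ spaces, Adv. Comput. Math.
3 (1995) 309--341.

\bibitem{Jungers} R.~M.~Jungers, The Joint Spectral Radius: Theory and
Applications, Springer, 2009.

\bibitem{JP} R.~M.~Jungers, V.~Yu.~Protasov, Fast methods for computing the
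$p$-radius of matrices, SIAM J. Sci. Comput. 33 (2011) 1246--1266.

\bibitem{KS} M.~I.~Kadec, M.~G.~Snobar, Some functionals over a compact Minkowski
space, Math. Notes 10 (1971) 694--696.

\bibitem{Lewis} D.~R.~Lewis, Finite dimensional subspaces of $L_p$, Studia Math.
63 (1978) 207--212.

\bibitem{Morris16} I.~D.~Morris, An inequality for the matrix pressure function
and applications, Adv. Math. 302 (2016) 280--308.

\bibitem{Morris19} I.~D.~Morris, Fast approximation of the $p$-radius, matrix
pressure or generalised Lyapunov exponent for positive and dominated matrices,
arXiv:1905.00749.

\bibitem{NNR} M.~Nasz\'odi, F.~Nazarov, D.~Ryabogin, Fine approximation of convex
bodies by polytopes, Amer. J. Math. 142 (2020) 809--820; arXiv:1705.01867.

\bibitem{OPJ} M.~Ogura, V.~M.~Preciado, R.~M.~Jungers, Efficient method for
computing lower bounds on the $p$-radius of switched linear systems, Systems
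Control Lett. 94 (2016) 159--164; arXiv:1503.03034.

\bibitem{Pisier} G.~Pisier, The Volume of Convex Bodies and Banach Space
Geometry, Cambridge University Press, 1989.

\bibitem{Protasov} V.~Yu.~Protasov, The generalized joint spectral radius. A
geometric approach, Izv. Math. 61 (1997) 995--1030.

\bibitem{Vanneste} J.~Vanneste, Estimating generalized Lyapunov exponents for
products of random matrices, Phys. Rev. E 81 (2010) 036701.

\bibitem{Vesentini} E.~Vesentini, On the subharmonicity of the spectral radius,
Boll. Un. Mat. Ital. (4) 1 (1968) 427--429.

\bibitem{Wang} Y.~Wang, Two-scale dilation equations and the mean spectral
radius, Random Comput. Dynam. 4 (1996) 49--72.

\bibitem{Zhou} D.-X.~Zhou, The $p$-norm joint spectral radius for even integers,
Methods Appl. Anal. 5 (1998) 39--54.

\end{thebibliography}

\end{document}
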